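# Description Length and Signal Dimension in Functional Data Analysis: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Poskitt and Sengarapillai (2009, Theorem 3) on selecting the dimension of a functional signal by description length. Its first part, that the dimension is not underestimated, follows from a variance bound, Weyl's inequality and $1-x\le e^{-x}$. Its second part, exact identification in low noise, is true but vacuous, because one of its hypotheses contradicts Bessel's inequality. No change of hypotheses can make that part informative for the two stage criterion, whose global minimum lies at the saturation boundary for every data set. For the normalized criterion we prove exact identification under a noise condition that can be satisfied. We also show that the oracle consistency claim on which the original proof rests is false.

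**Keywords:** Consistency, description length, dimension determination, Karhunen–Loève expansion, Weyl's inequality.

## 1 Introduction

Let $X$ be a random function in $\mathcal L^2_{[0,\tau]}$ with mean $\mu$ and covariance kernel

$$\Gamma(s,t)=\sum_{j=1}^\infty\lambda_j\rho_j(s)\rho_j(t),\qquad \lambda_1\ge\lambda_2\ge\cdots, \tag{1}$$

where the $\rho_j$ are orthonormal and $\sum_j\lambda_j<\infty$. The first $k$ terms of the Karhunen–Loève expansion of $X$ carry the proportion $\pi_k=\sum_{j\le k}\lambda_j/\sum_j\lambda_j$ of its variance. When $X$ is a $\kappa$ dimensional signal observed with noise, as in Hall and Vial (2006), one would like a data driven choice of $k$ to recover $\kappa$.

Poskitt and Sengarapillai (2009), henceforth PS, study two rules for this purpose: a two stage code length, and a normalized criterion adapted from Rissanen (2000). Their analysis culminates in their Theorem 3, according to which neither rule underestimates $\kappa$ in the limit, and both identify it in low noise. Their proof first establishes convergence of the discretized eigenvalues, by an induction that occupies a Supplement. It then equates the selected dimension with that of an oracle (their Theorem 2), and finally expands the oracle's criterion using perturbation theory. We know of no other proof. All our references are to the working paper; the 2013 journal version is not examined here.

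In this paper we bound the increments of the sample criterion directly. This requires only that the $\kappa$th sample eigenvalue be a non-negligible fraction of the trace, so the induction, the oracle and the perturbation expansion all disappear. The underlying principle, that omitting a component has a cost which a vanishing penalty cannot offset, is standard. See Bai and Ng (2002) for factor models and Li, Wang and Carroll (2013) for functional data, where different criteria are treated under different assumptions. Our variance bound is the calculation in Lemma 1 of PS, which we repeat in full. The tendency of classical criteria to retain too many functional components is also well known (Zhang, Sang and Qin, 2025), and PS observe a boundary minimum in both of their data sets. We show that for their two stage criterion this always happens.

Section 2 describes the data and the model, and Section 3 gives the assumptions and two lemmas. Section 4 states the theorem and then examines the content of its low noise part. Section 5 provides two examples. All proofs are in the Appendix, where the first three constitute the entire proof of the theorem.

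## 2 Data, Signal and Noise

Curves $X_1,\dots,X_n$ are recorded at points $t_1<\dots<t_T$. Let $\mathbf X$ be the $n\times T$ data matrix with its column means removed, and let $l_1\ge\dots\ge l_T\ge0$ be the eigenvalues of $\mathbf G=\mathbf X'\mathbf X/n$. Put

$$\boldsymbol\Gamma=[\Gamma(t_u,t_v)],\qquad m=\min\{n,T\},\qquad R_k=\sum_{j>k}l_j,\qquad \widehat\pi_k=1-R_k/R_0 .$$

Because of the centering, the rank $r$ of $\mathbf X$ is at most $\min\{n-1,T\}$.

The signal-plus-noise model is

$$X(t)=Y(t)+\delta Z(t),\qquad Y(t)=\mu(t)+\sum_{j=1}^\kappa y_j\varphi_j(t),\qquad Z(t)=\sum_{i=1}^\infty\zeta_i\psi_i(t). \tag{2}$$

Here $\delta>0$, the processes $Y$ and $Z$ are uncorrelated, and both sums are Karhunen–Loève expansions. The scores $y_j$ have variances $\eta_1\ge\dots\ge\eta_\kappa>0$. Extend $\varphi_1,\dots,\varphi_\kappa$ to an orthonormal basis and write $\beta_{ij}=\langle\psi_i,\varphi_j\rangle$. Following PS, the dimension of $X$ at signal-to-noise level $\alpha/(1-\alpha)$, $0\le\alpha<1$, is the least $k\ge1$ with $\pi_k\ge\alpha$.

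Limits are taken as $(n,T)\to(\infty,\infty)$ with the law of $Y$ fixed. We allow $\delta$ and the law of $Z$ to depend on $(n,T)$, with $E\|Z\|^2$ bounded.

Throughout their analysis PS tacitly take averages over the grid to converge to the corresponding integrals; see their Supplement and the proof of their Lemma 4. We adopt the same convention. The only instance needed for the theorem is

$$\frac\tau T\sum_{u=1}^T\varphi_i(t_u)\varphi_j(t_u)\to\langle\varphi_i,\varphi_j\rangle,\qquad i,j\le\kappa. \tag{3}$$

This holds, for example, for continuous $\varphi_j$ on an equally spaced grid. Some such convention is indispensable: a grid confined to a subinterval on which every curve is constant yields data of rank at most one, whatever $\kappa$ may be.

## 3 Assumptions and Preliminary Results

The following are the three assumptions of PS.

**Assumption 1** *The eigenvalues in* (1) *are positive and distinct.*

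**Assumption 2** *On the grid, each $X_s$ has mean $\mu$ and covariance matrix $\boldsymbol\Gamma$. There is a constant $C_0$ such that*

$$\sum_{h=0}^H \mathrm{Cov}[W_s,W_{s+h}]\le C_0$$

*for all $s,H,u,v$, both for $W_s=X_s(t_u)$ and for $W_s=\{X_s(t_u)-\mu(t_u)\}\{X_s(t_v)-\mu(t_v)\}$.*

PS display this bound for the infinite series and, in proving their Lemma 1, apply it to the partial sums. We have stated it in the form in which they use it.

**Assumption 3** *For some constants $C>0$ and $d\in(0,2)$, and with $g^2=1-\delta^{2-d}$, we have $\inf_i\beta_{ij}^2\ge Cg^j$ for every $j$.*

Our first lemma contains all the probability needed for the theorem.

**Lemma 1** *Under* (2), (3) *and Assumption 2 there is a $c>0$ such that $\mathrm{Prob}[l_\kappa\ge cT]\to1$. Moreover, $R_0/l_\kappa=O_p(1)$.*

The second concerns the hypothesis of the low noise statement.

**Lemma 2** *Assumption 3 fails for every $\delta\in(0,1)$. Even if the infimum is replaced by the value at a single index $i$, it fails for all sufficiently small $\delta$, for any given $C$ and $d$.*

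## 4 Description Length

### 4.1 The Criteria and the Theorem

Both criteria of PS, their equations (22) and (23), have the form

$$DL(k)=(1-w_k)\log(1-\widehat\pi_k)+w_k\log\widehat\pi_k+p_k . \tag{4}$$

For the two stage criterion $DL_2$, $w_k=0$ and $p_k=k\log(n)/n$. For the normalized criterion $DL_N$, $w_k=k/n$ and

$$np_k=k\log\frac{nT-\nu(k)}{\nu(k)}+\log\{\nu(k)(nT-\nu(k))\},\qquad \nu(k)=k(m+1)-\tfrac12k(k+1).$$

The formula for $DL_N$ is undefined at $k=0$, and we give the null model the unpenalized value $DL(0)=0$, with $w_0=p_0=0$. A zero residual gives $DL(k)=-\infty$. For $a\in\{2,N\}$ let $\widetilde k_a$ be the smallest minimizer of $DL_a(k)$ over $0\le k<m$.

**Theorem 1** (PS, Theorem 3) *Let $X$ be as in* (2), *with the grid convention* (3), *and let Assumptions 1 and 2 hold. Then for both $a\in\{2,N\}$:*

*(i) $\mathrm{Prob}[\widetilde k_a\ge\kappa]\to1$.*

*(ii) If in addition Assumption 3 holds, $\delta\to0$ and $\delta^{2-d}nT/(n+T)\to0$, then $\mathrm{Prob}[|\widetilde k_a-\kappa|>\delta]\to0$. Also, for each $\alpha<1$ and all small $\delta$, $X$ has dimension $\kappa$ at level $\alpha/(1-\alpha)$ whenever $\alpha>\pi_{\kappa-1}$.*

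Part (i) places no restriction on $\delta$ or on the relative sizes of $n$ and $T$, and its proof does not use Assumption 1. The argument applies to any criterion (4) with non-decreasing weights for which $w_k\to0$ and $p_k\to0$ when $k\le\kappa$. In particular, if one prefers to set $m=\min\{n-1,T\}$, it gives (i) for $DL_2$ without restriction and for $DL_N$ when $\log T=o(n)$.

By Lemma 2, the statement about $\widetilde k_a$ in part (ii) holds vacuously. The statement about the dimension of $X$ has content of its own, and we prove it without Assumption 3.

### 4.2 Saturation and Low Noise

It is natural to ask whether part (ii) would survive a correction of Assumption 3. For the two stage criterion it would not.

**Proposition 1** *For every data set of rank $r\ge1$ we have $DL_2(r-1)<DL_2(k)$ for all $0\le k<r-1$. Consequently $\widetilde k_2=\min\{r,m-1\}$, and a search confined to $k<r$ selects $r-1$.*

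Thus $\widetilde k_2>\kappa$ whenever the noise raises the rank of the data to $\kappa+2$ or more, however small $\delta$ may be. For such data the conclusion of part (ii) is false, so any proof of that part must show that its hypotheses exclude them.

The normalized criterion behaves differently, since its weights impose a penalty that grows as the noise shrinks. To obtain a result with content we replace Assumption 3 by another way of spreading the noise over many directions.

**Assumption 4** *The vectors $(Z_s(t_1),\dots,Z_s(t_T))$, $s=1,\dots,n$, are independent, identically distributed, Gaussian, and independent of the signals. The eigenvalues of their covariance matrix $\boldsymbol\Gamma_Z$ lie in a fixed compact subset of $(0,\infty)$.*

**Theorem 2** *Let* (2), (3) *and Assumptions 2 and 4 hold. Suppose that $T/n$ stays in a compact subset of $(0,1)$ and that $\delta^2T^{n/T-1}\to0$. Then, with probability tending to one, $\widetilde k_N=\kappa$ and the first local minimum of $DL_2$ is at $\kappa$.*

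When $n/2\le T<n$ and $\delta\le1$ we have $\delta^2T^{n/T-1}\le\delta^2T\le2\delta^{2-d}nT/(n+T)$, so in that range the rate proposed by PS suffices. Stopping at the first local minimum is a remedy that PS suggest on empirical grounds in their Section 7.

### 4.3 The Oracle

Let $\overline{DL}_a$ be obtained from $DL_a$ by substituting $\pi_k$ for $\widehat\pi_k$, and let $\overline k_a$ minimize it over $0\le k<m$. Theorem 2 of PS makes two assertions. The first, that the two criteria are close, is correct for fixed $k$.

**Proposition 2** *Let $X$ be a fixed process satisfying Assumptions 1 and 2, and let the grid convention hold for $\Gamma(t,t)$ and for the products $\rho_i\rho_j$. Then $|DL_a(k)-\overline{DL}_a(k)|=O_p(n^{-1/2})+o(1)$ for each fixed $k$ and both $a\in\{2,N\}$.*

The second assertion, from which PS deduce their Theorem 3, is that $\mathrm{Prob}[\widetilde k_a=\overline k_a]\to1$. This does not follow, because the range of the search grows with $(n,T)$, and Example 1 shows that it is false.

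## 5 Illustrations

Example 1: Let the $X_s$ be independent Brownian motions on $[0,1]$, with $t_u=u/T$ and $T=n-1$. The hypotheses of Proposition 2 hold, and $\lambda_j$ is proportional to $(j-\frac12)^{-2}$. Almost surely $r=m$, so $\widetilde k_2=m-1$ by Proposition 1. On the other hand $\sum_{j\ge m}(j-\frac12)^{-2}\ge1/m$, and therefore

$$\overline{DL}_2(m-2)-\overline{DL}_2(m-1)=\log\Big(1+\frac{\lambda_{m-1}}{\sum_{j\ge m}\lambda_j}\Big)-\frac{\log n}n\le\frac m{(m-\frac32)^2}-\frac{\log n}n .$$

The right hand side is negative for all large $n$. For such $n$ we have $\overline k_2\ne m-1$, and $\mathrm{Prob}[\widetilde k_2=\overline k_2]=0$.

Example 2: Take $\tau=1$, $t_u=u/T$, $n=2T$ and $\delta=1/T$. Let the signals be independent and Gaussian with continuous $\varphi_j$. Let the noise curves be independent Gaussian processes, independent of the signals, with covariance $\exp(-T|s-t|)$. Then $\boldsymbol\Gamma_Z=[e^{-|u-v|}]$, whose eigenvalues lie between $(e-1)/(e+1)$ and $(e+1)/(e-1)$. All the hypotheses of Theorem 2 are met, so $\widetilde k_N=\kappa$ with probability tending to one. For the same data $\widetilde k_2=T-1$ almost surely.

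## Appendix: Proofs

For a symmetric matrix $\mathbf A$ let $e_1(\mathbf A)\ge e_2(\mathbf A)\ge\cdots$ be its eigenvalues and $\|\mathbf A\|$ its Frobenius norm. Weyl's inequality (Horn and Johnson, 2013, Theorem 4.3.1) states that $e_{i+j-1}(\mathbf A+\mathbf B)\le e_i(\mathbf A)+e_j(\mathbf B)$. In particular, adding $\mathbf B$ moves each eigenvalue by at most $\|\mathbf B\|$, and lowers none if $\mathbf B$ is positive semidefinite.

**Proof of Lemma 1:** For either sequence $W_s$ in Assumption 2,

$$\mathrm{Var}\Big[\frac1n\sum_{s=1}^nW_s\Big]\le\frac2{n^2}\sum_{s=1}^n\sum_{h=0}^{n-s}\mathrm{Cov}[W_s,W_{s+h}]\le\frac{2C_0}n .$$

Write $\mathbf G=\boldsymbol\Gamma+\mathbf D-\mathbf d\mathbf d'$, where $\mathbf d$ is the error in the sample mean vector and $\boldsymbol\Gamma+\mathbf D$ is the sample second moment matrix about $\mu$. Every entry of $\mathbf d$ and $\mathbf D$ has mean zero and variance at most $2C_0/n$, so

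$$E\|\mathbf G-\boldsymbol\Gamma\|\le T\sqrt{2C_0/n}+2C_0T/n. \tag{5}$$

Let $\boldsymbol\Phi$ be the $T\times\kappa$ matrix $[\varphi_j(t_u)]$. As $Y$ and $Z$ are uncorrelated, $\boldsymbol\Gamma-\eta_\kappa\boldsymbol\Phi\boldsymbol\Phi'$ is positive semidefinite. Weyl's inequality, (3) and (5) now give

$$l_\kappa\ge\eta_\kappa e_\kappa(\boldsymbol\Phi'\boldsymbol\Phi)-\|\mathbf G-\boldsymbol\Gamma\|=T\{\eta_\kappa/\tau+o_p(1)\}.$$

(For a fixed process, $\lambda_\kappa$ and the $\rho_j$ serve equally well in place of $\eta_\kappa$ and the $\varphi_j$, here and in (3).) Finally $E[R_0]\le\mathrm{tr}\,\boldsymbol\Gamma\le C_0T$, by Assumption 2 with $H=0$. Hence $R_0=O_p(T)$. □

**Proof of Lemma 2:** Bessel's inequality gives $\sum_i\beta_{i2}^2\le1$, so $\inf_i\beta_{i2}^2=0<Cg^2$. For a single index $i$ the assumed bound would give $1\ge\sum_j\beta_{i,2j}^2\ge Cg^2/(1-g^2)$, and the last quantity diverges as $\delta\to0$. □

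**Proof of Theorem 1:** (i) By Lemma 1 we may work on the event $l_\kappa>0$. Put $x=l_\kappa/R_0$ and let $k<\kappa$. Then $1-\widehat\pi_k\ge x$, and $\widehat\pi_k\ge x$ if $k\ge1$. Also

$$1-\widehat\pi_{k+1}\le(1-\widehat\pi_k)-x\le(1-\widehat\pi_k)e^{-x}.$$

Substituting in (4),

$$\begin{aligned}DL(k)&\ge(1-w_k)\log(1-\widehat\pi_k)+w_k\log x+p_k,\\ DL(k+1)&\le(1-w_{k+1})\{\log(1-\widehat\pi_k)-x\}+p_{k+1}.\end{aligned}$$

Subtracting, and using $w_k\le w_{k+1}$ and $1-\widehat\pi_k\ge x$, we obtain

$$DL(k)-DL(k+1)\ge(1-w_{k+1})x+w_{k+1}\log x+p_k-p_{k+1}. \tag{6}$$

By Lemma 1, $1/x=O_p(1)$. Hence, if $w_k\to0$ and $p_k\to0$ for $k\le\kappa$, then with probability tending to one

$$DL(0)>DL(1)>\dots>DL(\kappa), \tag{7}$$

and the minimizer is at least $\kappa$. This covers $DL_2$. It also covers $DL_N$ when $T<n$, because $|p_k|\le(k+2)\log(nT)/n$. In the remaining case $T\ge n$ we have $m-1=n-1\ge r$, so $DL_N(m-1)=-\infty$, whereas $DL_N(k)$ is finite for $k<\kappa$. Again $\widetilde k_N\ge\kappa$.

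(ii) By Lemma 2 no sequence with $\delta\to0$ satisfies Assumption 3, so the implication holds. The dimension statement holds without that assumption. Indeed, $\lambda_j\ge\eta_j$ for $j\le\kappa$ by the min-max principle, while $\sum_j\lambda_j=\sum_j\eta_j+\delta^2E\|Z\|^2$. Thus $\pi_\kappa\to1$ as $\delta\to0$, and eventually $\pi_\kappa\ge\alpha$. If $\alpha>\pi_{\kappa-1}$, then $\kappa$ is the least index with this property. □

**Proof of Proposition 1:** Let $k<r-1$ and $q=r-k$, so that $2\le q<n$. Since $R_k\ge ql_r=qR_{r-1}$,

$$DL_2(k)-DL_2(r-1)\ge\log q-(q-1)\frac{\log n}n .$$

Concavity of the logarithm on $[1,n]$ gives $\log q\ge(q-1)\log(n)/(n-1)$, so the difference is positive. If $r=m$ this shows that $\widetilde k_2=m-1$. If $r<m$, then $r$ is the first index at which $DL_2=-\infty$. □

**Proof of Theorem 2:** Here $m=T<n$, so (7) holds for both criteria with probability tending to one. It remains to consider $k>\kappa$.

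We first locate the noise eigenvalues. Choose an $(n-\kappa-1)\times n$ matrix $\mathbf Q$, depending only on the signals, whose rows are orthonormal and are orthogonal to $(1,\dots,1)$ and to the $\kappa$ vectors of signal scores. By Assumption 4, $\mathbf{QX}=\delta\mathbf W\boldsymbol\Gamma_Z^{1/2}$, where $\mathbf W$ has independent standard normal entries. If $\mathbf C$ is the centering matrix, then $\mathbf C-\mathbf Q'\mathbf Q$ is an orthogonal projection of rank $\kappa$, and

$$n\mathbf G=(\mathbf{QX})'(\mathbf{QX})+\mathbf X'(\mathbf C-\mathbf Q'\mathbf Q)\mathbf X .$$

By Weyl's inequality, $nl_{\kappa+1},\dots,nl_T$ lie between the extreme eigenvalues of $(\mathbf{QX})'(\mathbf{QX})$.

For $M\ge T$ and $z>0$, all singular values of an $M\times T$ standard Gaussian matrix lie within $\sqrt T+z$ of $\sqrt M$ with probability at least $1-2e^{-z^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $M=n-\kappa-1$ and $z=n^{1/4}$, and recall Lemma 1. There are then positive constants $b,B,c$ such that, with probability tending to one,

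$$b\delta^2\le l_T\le l_{\kappa+1}\le B\delta^2,\qquad S:=\frac{\widehat\pi_\kappa}{1-\widehat\pi_\kappa}\ge\frac{l_\kappa}{Tl_{\kappa+1}}\ge\frac c{B\delta^2}. \tag{8}$$

We work on this event. Put $\gamma=B/b$, $q=T-\kappa$ and $k=\kappa+j$ with $1\le j\le q-1$, and let $L=\log(R_\kappa/R_k)$. Since $\widehat\pi_k\ge\widehat\pi_\kappa$, (4) gives

$$n\{DL_N(k)-DL_N(\kappa)\}\ge j\log S-(n-k)L+n(p_k-p_\kappa). \tag{9}$$

By (8), $L\le\log\{1+\gamma j/(q-j)\}$. This implies both $(q-j)L\le\gamma j$ and

$$L\le\frac{\gamma j}q+\log\frac q{q-j}\le j\,\frac{\gamma+\log q}{q-1},$$

the last step by convexity of $j\mapsto\log\{q/(q-j)\}$ on $[0,q-1]$. As $n-k=(q-j)+(n-T)$, it follows that, uniformly in $j$,

$$(n-k)L\le j\{(n/T-1)\log T+O(1)\}. \tag{10}$$

For the penalty, note that on $1\le k\le T$ the function $\nu(k)$ increases, $\nu(k)/k$ decreases, and $\nu(k)\le T(T+1)/2\le nT/2$. Hence $\nu(k)(nT-\nu(k))$ increases. Moreover $h_k=\log\{(nT-\nu(k))/\nu(k)\}$ is non-negative and satisfies $h_\kappa-h_k\le\log2+\log(k/\kappa)\le1+j/\kappa$. Therefore

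$$n(p_k-p_\kappa)\ge\kappa(h_k-h_\kappa)\ge-(\kappa+1)j. \tag{11}$$

Combining (8)–(11),

$$n\{DL_N(k)-DL_N(\kappa)\}\ge j\{-\log(\delta^2T^{n/T-1})-O(1)\}.$$

This is eventually positive for all $j$ simultaneously, so $\widetilde k_N=\kappa$. Lastly, the bound $(q-j)L\le\gamma j$ at $j=1$ gives $DL_2(\kappa+1)-DL_2(\kappa)\ge\log(n)/n-\gamma/(q-1)$, which is eventually positive. □

**Proof of Proposition 2:** Split the sum (1) after $J$ terms to write $(\tau/T)\boldsymbol\Gamma=\mathbf A_J+\mathbf B_J$, with both matrices positive semidefinite. By the grid convention the leading $J$ eigenvalues of $\mathbf A_J$ tend to $\lambda_1,\dots,\lambda_J$, and $\mathrm{tr}\,\mathbf B_J\to\sum_{j>J}\lambda_j$. Apply Weyl's inequality and let $T\to\infty$, then $J\to\infty$. This gives $\tau e_j(\boldsymbol\Gamma)/T\to\lambda_j$ for each $j$.

The entrywise bounds leading to (5) use only Assumption 2. They show that $l_j-e_j(\boldsymbol\Gamma)$ and $R_0-\mathrm{tr}\,\boldsymbol\Gamma$ are both $O_p(T/\sqrt n)$. Hence $|\widehat\pi_k-\pi_k|=O_p(n^{-1/2})+o(1)$. For $k\ge1$ the penalties in $DL_a(k)-\overline{DL}_a(k)$ cancel, $0\le w_k\le1$ and $0<\pi_k<1$, so the mean value theorem gives the result. For $k=0$ both criteria are zero. □
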